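# Source-Channel Secrecy when the Order of Disclosure Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless source is sent losslessly over a wiretap channel, and secrecy is measured by the distortion of an eavesdropper who sees each symbol after guessing it. We ask whether the encoder must know the order of disclosure. With a shared key it need not. With a wiretap channel, one code of length $n$ asymptotically attains the known upper bound for any $K$ prescribed orders with $2^K=o(\log n)$, but a uniformly random order can force a strict loss. Suppose that the eavesdropper's channel has positive transition probabilities and that any reduction in equivocation would lower the bound. We give a single-letter necessary condition for attaining the bound under a random order. For Hamming distortion, when the optimal equivocation is at most one bit or is the logarithm of an integer, we obtain a necessary and sufficient condition, which also applies to adaptively chosen orders. The converse rests on a zero–one law: at most steps, the transmitter knows which symbols the eavesdropper can rule out.

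## I. Introduction

Secrecy can come from a shared key [1] or from noise in the eavesdropper's channel [2], [3]. Yamamoto [4] measured it by the distortion that the eavesdropper (Eve) incurs. Cuff [5] added causal disclosure, under which Eve sees each source symbol once she has guessed it. The resulting theory for shared key is developed in [6].

Schieler, Song, Cuff and Poor [7] carried this model to the wiretap channel. They gave a lower bound on Eve's distortion, or payoff, which was improved by hybrid coding in [8]. They also stated an upper bound $\Pi^*$. It is the payoff of a key whose rate equals the best equivocation the channel allows.

In [7] and [8] the symbols are disclosed in an order known to the transmitter (Alice). However, the receiver (Bob) decodes the whole block before acting, and outside events may decide which symbol he uses first. Does the order matter? Equivocation cannot detect it, because of the chain rule. It does not matter with a key either, because the code of [5] leaves Eve with a nearly product posterior.

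With a wiretap channel the order does matter. Optimal payoff often requires that Eve's information take the form of exclusions, so that she knows some values are impossible and little else. We show that, on a channel with positive transition probabilities, such exclusions are essentially known to Alice. Under a random order they must also be present from the start. They then amount to a public message, for which the channel may have no room. This gives our main results, Theorems 3 and 4, and a strict loss in the binary example of [7]. Theorem 2 shows that the loss comes from uncertainty about the order and not from slack in $\Pi^*$.

The converse combines reverse hypercontractivity [9], used for other impossibility results in [10] and [11], with the random-order chain rule familiar from area theorems [12]. The lower bounds build on the source code of [5], [6] and on the transition in time found in [7], [8].

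## II. Problem Statement

All alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. The source $S^n$ is i.i.d. with a full-support law $P_S$. The memoryless channel $P_{Y,Z|X}$ is used $\kappa$ times per source symbol. Bob's capacity $C$ satisfies $\kappa C\ge H(S)>0$. For a value function $\pi:\mathcal S\times\mathcal T\to[0,\infty)$, put
$$d(p)=\min_t\sum_s p(s)\pi(s,t),\qquad \Pi_{\max}=d(P_S).$$

**Definition 1.** A code consists of an encoder $P_{X^N|S^n}$ and a decoder $\mathcal Y^N\to\mathcal S^n$. Its payoff in the order $\sigma$ is
$$\frac1n\sum_{i=1}^n\mathbb E\,d\big(P_{S_{\sigma(i)}|Z^N,S_{\sigma(1)},\dots,S_{\sigma(i-1)}}\big).$$
Its *random-order payoff* is the average over all orders. Its *adaptive payoff* is the minimum when Eve chooses each $\sigma(i)$ from $Z^N$ and the symbols already disclosed.

**Definition 2.** $\Pi_r$ (respectively $\Pi_a$) is the largest $\Pi$ such that, for every $\varepsilon>0$ and all large $n$, some code has $N\le(\kappa+\varepsilon)n$, block error probability at most $\varepsilon$, and random-order (respectively adaptive) payoff at least $\Pi-\varepsilon$.

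The model of [7] has $N=n$. Allowing a vanishing excess lets us include the case $\kappa C=H(S)$.

Call a chain $V-W-X-(Y,Z)$ *admissible* if $\kappa I(W;Y)\ge H(S)$, and write $\Delta=I(W;Y|V)-I(W;Z|V)$. The triples $(I(V;Y),I(W;Y),\Delta)$ form a compact set, by the support lemma [13]. Maximizing over admissible chains, define
$$R_e=\max\,\min\{H(S),\kappa\Delta\},\qquad R_p=\max\{\kappa I(V;Y):\kappa\Delta\ge R_e\}.$$
Thus $R_e$ is the best equivocation, and $R_p$ is the rate that can be made public without reducing it. We assume $R_e>0$. Let
$$\Pi(R)=\max_{U:\,H(S|U)\le R}\mathbb E\,d(P_{S|U}),\qquad \Pi^*=\Pi(R_e).$$
For $\kappa=1$, $\Pi^*$ is the bound of [7, Thm. 8]. Section IV shows that $\Pi_a\le\Pi_r\le\Pi^*$.

**Definition 3.** The system is *secrecy-limited* if $\Pi(R)<\Pi(R_e)$ for all $R<R_e$.

For Hamming distortion, [6, Thm. 2] gives $\Pi(R)=\min\{\phi(R),\Pi_{\max}\}$, where $\phi$ linearly interpolates the points $(\log k,1-1/k)$, $k\ge1$. In that case, secrecy-limited means $\phi(R_e)\le\Pi_{\max}$, and we set
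$$r=\min\{\log\lceil2^{R_e}\rceil,\ \phi^{-1}(\Pi_{\max})\}\in[R_e,H(S)].$$
If $R_e\le1$, then $r=\min\{1,2\Pi_{\max}\}$.

**Lemma 1.** Suppose $\Pi(R')<\Pi(R)$ for all $R'<R$. Let $P$ be a random pmf with $\mathbb EP=P_S$, $\mathbb EH(P)\le R$ and $\mathbb Ed(P)\ge\Pi(R)$. Then $\mathbb EH(P)=R$, and $P$ is almost surely a vertex of one of the polytopes $\{p:t\text{ is optimal for }p\}$. For Hamming distortion, $P$ is uniform on $\lfloor2^R\rfloor$ or $\lceil2^R\rceil$ symbols.

*Proof.* The function $d$ is affine on each polytope. Splitting a non-vertex into vertices therefore preserves the mean and the payoff, and strictly lowers the entropy. If either of the first two claims failed, $\Pi(R)$ would be attained at a smaller rate.

For Hamming distortion the vertices are the uniform pmfs on subsets. With $k=|\operatorname{supp}P|$ we get $\mathbb E\phi(\log k)=\phi(\mathbb E\log k)$. The last claim follows because $\phi$ is concave with a corner at each of $\log2,\log3,\dots$ ∎

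## III. Lower Bound

Both results of this section hold for arbitrary channels.

**Theorem 1.** Consider a secrecy-limited system with Hamming distortion, in which $R_e\le1$ or $2^{R_e}$ is an integer. If $R_p\ge H(S)-r$, then $\Pi_a=\Pi^*$.

**Theorem 2.** Fix any $\pi$. For each $n$, prescribe $K_n$ orders, where $2^{K_n}=o(\log n)$. For every $\varepsilon>0$ and all large $n$, some code has $N\le(\kappa+\varepsilon)n$, error probability at most $\varepsilon$, and payoff at least $\Pi^*-\varepsilon$ in every prescribed order.

Below, a message of rate $R$ is a string of $nR+O(1)$ bits.

### A. Channel Code

**Lemma 2.** Fix $\varepsilon>0$ and an admissible chain with $\kappa\Delta\ge R_e$. There are $\gamma>0$ and rates with
$$R_0>\kappa I(V;Y)\ \ (\text{or }R_0=0\text{ if }I(V;Y)=0),\qquad R_0+R_1>H(S)+2\gamma,$$
such that independent uniform messages $M_0,M_1$ of these rates can be sent in $N=\lfloor(\kappa+\varepsilon)n\rfloor$ uses with vanishing error probability and
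$$\mathbb P\big[P(M_1|Z^N,M_0)>2^{-n(R_e+2\gamma)}\big]\to0.$$

*Proof.* Use a random superposition codebook $v^N(m_0)$, $w^N(m_0,m_1)$, followed by $P_{X|W}$, with
$$R_0=(\kappa+\varepsilon)[I(V;Y)-\delta]^+,\qquad R_1=(\kappa+\varepsilon)(I(W;Y|V)-\delta).$$
Successive decoding is reliable. Put $g(z|m_0)=\prod_aP_{Z|V}(z_a|v_a(m_0))$. Then
$$P(m_1|z,m_0)=P(m_1)\,\frac{P(z|m_0,m_1)}{g(z|m_0)}\,\frac{g(z|m_0)}{P(z|m_0)}.$$
With probability tending to one, the first ratio is at most $2^{N(I(W;Z|V)+\delta)}$ by the law of large numbers, and the second is at most $2^{N\delta}$ by Markov's inequality. The product is then at most $2^{-N(\Delta-4\delta)}$. Take $\delta$ and $\gamma$ small, and fix a good codebook. ∎

### B. Source Code

Given $P_{U|S}$, draw codewords $u^n(m_0)$ i.i.d. from $P_U$. Then draw the $s^n(m_0,m_1)$ independently from $\prod_iP_{S|U}(\cdot|u_i(m_0))$. Let $Q$ be the law under which the messages are uniform and $S^n=s^n(M_0,M_1)$. We use two soft-covering facts [14, Sec. VII]. In both, closeness means vanishing total variation distance on average over the codebook.

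- **(a)** If $R_0+R_1>H(S)$, and either $R_0>I(S;U)$ or $U$ is constant, then $Q_{S^n}$ is close to $P_S^n$.
- **(b)** If $R_1>H(S|U)$, then $Q_{S^n|M_0}$ is close to $\prod_iP_{S|U}(\cdot|u_i(M_0))$.

Alice encodes with $Q_{M_0,M_1|S^n}$, chosen arbitrarily where it is undefined. Under (a), the error probability and the payoff against every strategy can be computed under $Q$, up to $o(1)$.

*Proof of Theorem 1.* Let $U$ attain $\Pi(r)$. By Lemma 1 we may regard $U$ as a set on which $S$ is uniform, with $\mathbb E\log|U|=r$. Either $|U|\in\{1,2\}$, or $|U|=2^{R_e}$ always. In both cases
$$1-1/|U|=\beta\log|U|,\qquad \beta=\Pi^*/R_e.\tag{1}$$
Apply Lemma 2, with $\varepsilon<R_e$, to a chain attaining $R_p$, and index the source codebook by its messages. Fact (a) applies because $I(S;U)=H(S)-r\le R_p$. We work under $Q$.

Given $(z,m_0)$, the posterior $\mu$ of $M_1$ does not depend on the source codebook. Let $\Lambda=\{m_1:\mu(m_1)\le2^{-nR_e}\}$, and let $G$ be the event that $M_1\in\Lambda$ and $\mu(\Lambda)\ge1/2$. Lemma 2 and Markov's inequality give $Q(G)\to1$. Tell Eve $M_0$ and whether $G$ occurred. On $G$, her posterior $\mu'$ has atoms at most $2^{1-nR_e}$.

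Fix the $u$-codewords. For a set $A$ of indices, put $\ell(A)=\sum_{i\in A}\log|u_i(m_0)|$. The posterior probability of $s_A\in\prod_{i\in A}u_i(m_0)$ is
$$\sum_{m_1}\mu'(m_1)\,1\{s_A(m_0,m_1)=s_A\}.$$
Over the random codebook, this is a sum of independent terms with total mean $2^{-\ell(A)}$. Suppose $\ell(A)\le n(R_e-\varepsilon)$. By Chernoff's bound, the sum is within a factor $1\pm1/n$ of its mean except with probability $2\exp(-2^{n\varepsilon}/(6n^2))$. As in [15], this doubly exponential bound survives a union over all $(z,m_0,A,s_A)$.

Now take any adaptive strategy. As long as the indices chosen, including the current index $i$, have $\ell\le n(R_e-\varepsilon)$, Eve errs on $G$ with conditional probability at least
$$1-\frac1{|u_i(M_0)|}-\frac2{n-1}.$$
Since $r\ge R_e$, with probability tending to one these steps accumulate $\ell\ge n(R_e-\varepsilon)-\log|\mathcal S|$. Fix a codebook for which all the exceptional probabilities vanish. By (1), the payoff is at least $\beta(R_e-\varepsilon)-o(1)$. ∎

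### C. Several Orders

Linking successive wiretap blocks is a standard device; see, for example, [16]. Here we need a link that works in both directions.

*Proof of Theorem 2.*

*One block.* Apply Lemma 2 at length $m$. With high probability, the posterior of the whole message given Eve's output is at most $2^{-m(R_e+2\gamma)}$. The leading bits of a random invertible linear map form a universal hash. By the leftover hash lemma [17], the message can therefore be relabeled as $(M_s,O)$, where $M_s$ has rate $R_e+\gamma$ and is independent of Eve's output up to $o(1)$ in total variation. The rate of $O$ exceeds $H(S)-R_e$.

Take $U$ attaining $\Pi^*$. By erasing it at random, we may assume $H(S|U)=R_e$. Use the source code with indices $(M_p,M_s)$, where $M_p$ has the length of $O$. Both (a) and (b) hold. We also choose the codebook so that $u^m(M_p)$ is typical with high probability.

*A chain.* Encode $J$ source blocks separately, and add independent uniform strings $M_p(0)$ and $M_p(J+1)$. In channel block $j$, send
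$$M_s(j)\quad\text{and}\quad O(j)=M_p(j-1)\oplus M_p(j+1).$$
Suppose the blocks are disclosed in increasing order. During block $j$, give Eve
$$G_j=\big(M_p(0),\dots,M_p(j),\,M_s(1),\dots,M_s(j-1)\big).$$
This determines all earlier source blocks and channel messages. Under $Q$, the pairs $(M_s(l),O(l))$ with $l\ge j$ are uniform, mutually independent, and independent of $G_j$, because each $O(l)$ contains the fresh string $M_p(l+1)$.

Hence $M_s(j)$ is nearly independent of $G_j$ and all of Eve's outputs jointly. By (b), block $j$ earns $\Pi^*-o(1)$ per symbol as $m\to\infty$. By symmetry, the same holds in decreasing order.

Given $M_p(0)$ and $M_p(1)$, Bob recovers all $L=Jm$ symbols reliably. So for any $\xi>0$ we can fix $J$, and then $m$, such that the entropy of these symbols given Bob's outputs is at most $\xi L$.

*The orders.* Any $b^2$ distinct numbers contain a monotone subsequence of length $b$ [18]. Applying this $K_n-1$ times shows that any $L^{2^{K_n-1}}$ indices contain $L$ indices which every prescribed order lists in one common sequence or its reverse. Since $L^{2^{K_n-1}}=o(n)$, such sets partition all but $o(n)$ indices. Encode each set by an independent chain. Symbols and outputs of the other chains tell Eve nothing about it.

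*Reliability.* The chains are i.i.d. By the Slepian–Wolf theorem [13], a further message $F$ of $3\xi n$ bits, which includes the leftover symbols, makes the block error probability vanish. Sending it takes $O(\xi n)$ channel uses.

Give $F$ to Eve. In any fixed order, the conditional informations that $F$ provides about the successive symbols sum to at most $3\xi n$. By Pinsker's and Jensen's inequalities, the payoff falls by at most $\sqrt{3\xi}\max\pi$. Take $\xi$ small and adjust $\varepsilon$. ∎

## IV. Upper Bound

In a secrecy-limited system, let $\mathcal P$ be the set of posteriors used by some optimizer of $\Pi(R_e)$. It is finite by Lemma 1. Define
$$\rho=\min I(S;\operatorname{supp}P),$$
where $P$ ranges over random elements of $\mathcal P$ with mean $P_S$, and $S$ is drawn from $P$. This is the least information that such posteriors convey through exclusions alone.

**Theorem 3.** Suppose the system is secrecy-limited and all entries of $P_{Z|X}$ are positive. If $R_p<\rho$, then $\Pi_r<\Pi^*$.

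**Theorem 4.** Suppose the system is secrecy-limited, all entries of $P_{Z|X}$ are positive, the distortion is Hamming, and either $R_e\le1$ or $2^{R_e}$ is an integer. Then
$$\Pi_r=\Pi^*\iff\Pi_a=\Pi^*\iff R_p\ge H(S)-r.$$

### A. A Zero–One Law

Generate the random order by giving the indices independent uniform labels in $[0,1]$. Let $A_\tau$ be the set of indices with labels below $\tau$. Put
$$D_{i,\tau}=(A_\tau\setminus\{i\},\,S_{A_\tau\setminus\{i\}}),\qquad p_{i,\tau}=P_{S_i|Z^N,D_{i,\tau}},\qquad \Omega_\tau=(X^N,S^n,A_\tau).$$
Write $\langle\cdot\rangle=\frac1n\sum_i\int_0^1\cdot\,d\tau$. The random-order payoff is $\langle\mathbb Ed(p_{i,\tau})\rangle$. If $(G,S^n)$ is independent of the labels, the chain rule gives
$$H(S^n|G)=n\,\langle H(S_i|G,D_{i,\tau})\rangle.\tag{2}$$

The next lemma says that, given $\Omega_\tau$, the channel noise rarely decides whether Eve rules out a symbol or finds it plausible.

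**Lemma 3.** Let $w=\min P_{Z|X}>0$ and $0<\eta\le w/2$. There is $c=c(\eta,w,|\mathcal Z|)\ge1$ such that, for every encoder, every $s$, and all $\varepsilon,\theta>0$,
$$\Big\langle\mathbb E\big[\,\mathbb P(p_{i,\tau}(s)\le\varepsilon\,|\,\Omega_\tau)\ \mathbb P(p_{i,\tau}(s)\ge\theta\,|\,\Omega_\tau)\big]\Big\rangle
\le\Big(\frac{2\varepsilon}\theta\Big)^{1/c}+\frac{2N}{n\theta^2}\big(h(\eta)+\eta\log|\mathcal Z|\big).$$

*Proof.* Factor Eve's channel as $X\to Z'\to Z$, where
$$P_{Z'|X}=\frac{P_{Z|X}-\eta/|\mathcal Z|}{1-\eta},$$
and $Z$ equals $Z'$ with probability $1-\eta$ and is uniform otherwise. Given $\Omega_\tau$, the pairs $(Z'_a,Z_a)$ are independent, and each takes every value with probability at least $\mu=w\eta/(2|\mathcal Z|)$.

Fix $(i,\tau)$ and drop the subscripts. Let $p'=P_{S_i|Z'^N,D}$. This is also the posterior given $(Z'^N,Z^N,D)$. Define
$$E=\{p(s)\le\varepsilon\},\qquad F=\{p(s)\ge\theta\},\qquad F'=\{p'(s)\ge\theta/2\}.$$
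Then
$$\tfrac\theta2\,\mathbb P(E\cap F')\le\mathbb E[p'(s)1_E]=\mathbb P(S_i=s,E)=\mathbb E[p(s)1_E]\le\varepsilon.$$
Given $\Omega$, the event $E$ depends only on $Z^N$, and $F'$ only on $Z'^N$. Lemma 4 below and Jensen's inequality give
$$\mathbb E[\mathbb P(E|\Omega)\,\mathbb P(F'|\Omega)]\le\mathbb E[\mathbb P(E\cap F'|\Omega)^{1/c}]\le(2\varepsilon/\theta)^{1/c}.$$

Replacing $F'$ by $F$ costs at most
$$\mathbb P(F\setminus F')\le\frac4{\theta^2}\,\mathbb E(p(s)-p'(s))^2\le\frac2{\theta^2}\,I(S_i;Z'^N|Z^N,D),$$
by Pinsker's inequality. Finally, (2) and Fano's inequality give
$$n\langle I(S_i;Z'^N|Z^N,D)\rangle=I(S^n;Z'^N|Z^N)\le H(Z'^N|Z^N)\le N\big(h(\eta)+\eta\log|\mathcal Z|\big).\qquad∎$$

Lemma 4 is a known form of reverse hypercontractivity [9]. We include a coupling proof, in the spirit of [19].

**Lemma 4.** Let $(Z'_a,Z_a)$ be independent pairs, each taking every value in $\mathcal Z^2$ with probability at least $\mu>0$. With $c=4/\mu^3$, all sets $F',E$ satisfy
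$$\mathbb P(Z'^N\in F',Z^N\in E)\ge\big[\mathbb P(Z'^N\in F')\,\mathbb P(Z^N\in E)\big]^c.$$

*Proof.* Use nats. Let $P$ be the law of one pair, with marginals $P_1,P_2$. For pmfs $q_1,q_2$, put $\delta=\|q_1-P_1\|_1+\|q_2-P_2\|_1$. If $\delta\le\mu$, then
$$q=P+(q_1-P_1)\times P_2+P_1\times(q_2-P_2)$$
is a coupling of $q_1$ and $q_2$ with $D(q\|P)\le\chi^2(q\|P)\le\delta^2/\mu$. If $\delta>\mu$, every coupling has $D(q\|P)\le1/\mu\le\delta^2/\mu^3$. In either case, Pinsker's inequality gives
$$D(q\|P)\le c\,[D(q_1\|P_1)+D(q_2\|P_2)].$$

We may assume both sets have positive probability. Condition the two $N$-letter marginals on $F'$ and $E$, and couple their successive conditional laws in this way. By the chain rule, the divergence of this coupling from the true joint law is at most $-c\ln[\mathbb P(F')\mathbb P(E)]$. The coupling is supported on $F'\times E$, so the divergence is at least $-\ln\mathbb P(F'\times E)$. ∎

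### B. Exclusions as a Public Message

We use the converse of [3] in the following form.

**Lemma 5.** Consider codes with $N/n\to\kappa$ and vanishing error probability, and variables $B$ with $(B,S^n)-X^N-(Y^N,Z^N)$. Some admissible chain satisfies
$$\kappa I(V;Y)\ge\liminf\tfrac1nI(B;S^n),\qquad \kappa\Delta\ge\liminf\tfrac1nH(S^n|Z^N,B).$$

*Proof.* For a uniform index $a$, take $V=(a,B,Y^{a-1},Z_{a+1}^N)$, $W=(V,S^n)$ and $(X,Y,Z)=(X_a,Y_a,Z_a)$. Fano's inequality gives $H(S^n|Y^N)=o(n)$. Hence
$$NI(W;Y)\ge I(S^n;Y^N)\ge nH(S)-o(n),\qquad NI(V;Y)\ge I(B;Y^N)\ge I(B;S^n)-o(n).$$
The Csiszár sum identity gives
$$N\Delta=I(S^n;Y^N|B)-I(S^n;Z^N|B)=H(S^n|Z^N,B)-o(n).$$
Pass to a limit by compactness. ∎

Taking $B$ constant, along subsequences, gives $\limsup H(S^n|Z^N)/n\le R_e$. With $(i,\tau)$ uniform, (2) shows that every weak limit of the law of $p_{i,\tau}$ has mean $P_S$ and expected entropy at most $R_e$. This proves $\Pi_r\le\Pi^*$. The same argument applies to any fixed order. Also $\Pi_a\le\Pi_r$, since Eve may choose a fixed order.

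*Proof of Theorem 3.* Suppose $\Pi_r=\Pi^*$. After padding with unused inputs, there are codes with $N/n\to\kappa$, vanishing error probability, and random-order payoff tending to $\Pi^*$. We show that $R_p\ge\rho$.

*The posteriors approach $\mathcal P$.* Lemma 1 applies to every weak limit above. Let $q_{i,\tau}$ be a member of $\mathcal P$ nearest to $p_{i,\tau}$, and let $U_{i,\tau}$ be its support. Then
$$\langle\mathbb E\|p_{i,\tau}-q_{i,\tau}\|_\infty\rangle\to0,\qquad H(S^n|Z^N)/n\to R_e.\tag{3}$$

*Alice knows the supports.* Let $2\theta$ be the least positive entry of any member of $\mathcal P$. By (3), we can choose $\varepsilon_n\to0$ such that $\|p_{i,\tau}-q_{i,\tau}\|_\infty\le\varepsilon_n$ outside events of vanishing average probability. Outside these events, for large $n$:

- $s\notin U_{i,\tau}$ implies $p_{i,\tau}(s)\le\varepsilon_n$;
- $s\in U_{i,\tau}$ implies $p_{i,\tau}(s)\ge\theta$.

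Put $x_s=\mathbb P(s\in U_{i,\tau}|\Omega_\tau)$. Letting $n\to\infty$ and then $\eta\to0$ in Lemma 3 gives $\langle\mathbb E\,x_s(1-x_s)\rangle\to0$.

The set $\hat U_{i,\tau}=\{s:x_s\ge1/2\}$ is a function of $\Omega_\tau$. It misclassifies $s$ with probability at most $2\,\mathbb E\,x_s(1-x_s)$. Therefore
$$e_n(\tau):=\frac1n\sum_i\Big(\mathbb P[U_{i,\tau}\ne\hat U_{i,\tau}]+\mathbb E\|p_{i,\tau}-q_{i,\tau}\|_\infty\Big)\quad\text{satisfies}\quad\int_0^1e_n\,d\tau\to0.\tag{4}$$

*The early supports are public.* By (4) there are times $\tau_n\to0$ with $e_n(\tau_n)\to0$. Work at these times and drop the subscript. Set $B=(A,\hat U^n)$. This is a function of $(X^N,S^n,A)$, so it satisfies the Markov condition of Lemma 5.

The sequence $U^n$ is a function of $(Z^N,A,S_A)$. By Fano's inequality,
$$H(\hat U^n|Z^N,A)\le H(S_A|A)+H(\hat U^n|U^n)=n\tau_nH(S)+o(n)=o(n).$$
Since $A$ is independent of $(S^n,Z^N)$, (3) gives
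$$H(S^n|Z^N,B)\ge nR_e-o(n).\tag{5}$$

Let $i$ be uniform. The source symbols are i.i.d., so $I(B;S^n)\ge nI(S_i;\hat U_i)$. Since $e_n(\tau_n)\to0$, every limit law of $(S_i,\hat U_i)$ is that of $(S,\operatorname{supp}P)$, where $P\in\mathcal P$ has mean $P_S$ and $S$ is drawn from $P$. Thus
$$I(B;S^n)\ge n\rho-o(n).\tag{6}$$
Lemma 5, with (5) and (6), gives $R_p\ge\rho$. ∎

*Proof of Theorem 4.* By Theorems 1 and 3, it suffices to show that $\rho\ge H(S)-r$. Take $P$ as in the definition of $\rho$, with support $U$. By Lemma 1, $P$ is uniform on $U$, and $|U|$ is $\lfloor2^{R_e}\rfloor$ or $\lceil2^{R_e}\rceil$. Hence $\mathbb E\log|U|\le\log\lceil2^{R_e}\rceil$ and
$$\phi(\mathbb E\log|U|)=\mathbb Ed(P)\le\Pi_{\max}.$$
So $I(S;U)=H(S)-\mathbb E\log|U|\ge H(S)-r$. ∎

## V. Example

Call Bob's channel *strictly less noisy* if $I(V;Y)>I(V;Z)$ for every $V-X-(Y,Z)$ with $I(V;Y)>0$. Binary symmetric channels with crossover probabilities $p_1<p_2<1/2$ have this property.

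**Corollary 1.** Suppose the system is secrecy-limited, $R_e<H(S)$, $P_{Z|X}$ is positive, and Bob's channel is strictly less noisy. Then $\Pi_r<\Pi^*$ in each of the following cases:

1. $|\mathcal T|<|\mathcal S|$.
2. The distortion is Hamming, and $P_S$ is not uniform on $\lceil2^{R_e}\rceil$ symbols.

*Proof.* If a chain with $\kappa\Delta\ge R_e$ had $I(V;Y)>0$, removing $V$ would increase $\Delta$ by $I(V;Y)-I(V;Z)>0$. This contradicts the definition of $R_e$, so $R_p=0$.

On the other hand, $\rho=0$ requires $P_S$ to be a mixture of full-support members of $\mathcal P$. In case 2, Lemma 1 excludes this. In case 1, a vertex needs $|\mathcal S|-1$ tight constraints, and at most $|\mathcal T|-1$ of them compare actions. So every vertex has a zero entry. ∎

The numerical example of [7] and [8] has a $\mathrm{Bern}(p)$ source with $p\le1/2$, Hamming distortion, $\kappa=1$, $p_1=0$ and $p_2=0.3$. For $p\ge h(0.3)/2\approx0.4406$, it is secrecy-limited and $\Pi^*=h(0.3)/2$. Throughout this range, one code attains $\Pi^*$ for any fixed number of prescribed orders. Under a random order, $\Pi^*$ is attained only at $p=1/2$.

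Positivity cannot be dropped. Let the source be uniform on four symbols, let $\kappa=1$ and $Y=X$, and let $Z$ be a uniformly chosen pair of symbols containing $X$. Then $R_e=1$, and all other hypotheses of case 2 hold. Yet uncoded transmission earns $\Pi^*=1/2$ in every order.

The last result settles a family of systems without any restriction on the form of $R_e$. It also shows that this restriction cannot be removed from Theorem 4.

**Theorem 5.** Let $Y=X$ be binary, let $P_{Z|X}=\mathrm{BSC}(p_2)$ with $0<p_2<1/2$, and let $\kappa=H(S)$. If the distortion is Hamming and the system is secrecy-limited, then $\Pi_r=\Pi^*$ if and only if $S$ is a fair bit.

*Proof.* Here $R_e=\kappa h(p_2)<H(S)$. Theorem 1 covers the fair bit. By Corollary 1, it remains to treat a source uniform on $k+1\ge3$ symbols with $R_e>\log k$. Such a source has $r=H(S)$, so it satisfies the inequality in Theorem 4.

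Suppose $\Pi_r=\Pi^*$, and keep the notation of (4). The functions $f_n(\tau)=\frac1n\sum_iH(S_i|Z^N,D_{i,\tau})$ are nonincreasing. Along a subsequence, $f_n\to f$ pointwise and $e_n\to0$ almost everywhere. By Lemma 1, $f\ge\log k$ on $[0,1)$.

Fix $\tau=1-\delta$ with $e_n(\tau)\to0$. Put $\omega=f(\tau)-f(1^-)$, which tends to zero with $\delta$. Let $A=A_\tau$ and $B=(A,S_A,(\hat U_i)_{i\notin A})$. Subadditivity, the chain rule and Fano's inequality give
$$H(S^n|B)\le\delta nf(\tau)+o(n),\qquad H(S^n|B,Z^N)\ge n\int_\tau^1f-o(n).\tag{7}$$
Since $N=nH(S)+o(n)$ and Bob decodes, $H(X^N|S^n)=o(n)$. Put $c_0=2(1-2p_2)^2$. By (7) and Pinsker's inequality,
$$\delta n\omega+o(n)\ge I(X^N;Z^N|B)=\sum_aI(X_a;Z_a|B,Z^{a-1})\ge c_0\sum_a\mathbb E\operatorname{Var}(X_a|B,Z^N).$$
Thus resampling $(S^n,X^N)$ given $(B,Z^N)$ changes at most $2\delta n\omega/c_0+o(n)$ channel inputs on average. The resampling fixes $S_A$ and preserves the law of $(S^n,X^N,Z^N)$.

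Perform it successively for $j=1,\dots,\lfloor1/\delta\rfloor$, taking as $A^c$ the indices with labels in $[(j-1)\delta,j\delta)$. Each such $A$ has the law of $A_\tau$. Call the result $(\tilde S^n,\tilde X^N)$.

The expected Hamming distance between $\tilde X^N$ and $X^N$ is at most $2n\omega/c_0+o(n)$, and $\tilde S^n$ is decodable from $\tilde X^N$. So, for small $\delta$,
$$H(\tilde S^n|X^N)\le\kappa n\,h\big(2\omega/(\kappa c_0)\big)+o(n).$$
But each step draws a new block that is never changed again. By (7), this block has entropy at least $\delta n\log k-o(n)$ given the labels and the preceding history. Hence
$$H(\tilde S^n|X^N)\ge(1-\delta)n\log k-o(n).$$
Since $k\ge2$, the two bounds conflict for small $\delta$. ∎

## VI. Conclusion

A wiretap channel earns as much as a key of the same equivocation when the order of disclosure lies in a short known list, and it can earn strictly less when the order is random. For secrecy-limited systems with a positive eavesdropper channel, one obstruction is that Eve's early exclusions must form a public message. Under the hypotheses of Theorem 4, it is the only obstruction. Our converses do not quantify the loss, and the value of $\Pi_r$ when $\Pi_r<\Pi^*$ remains open.

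## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[4] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, 1997.

[5] P. Cuff, "A framework for partial secrecy," *GLOBECOM*, 2010, arXiv:1008.0602.

[6] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, 2014, arXiv:1305.3905.

[7] C. Schieler, E. C. Song, P. Cuff and H. V. Poor, "Source-channel secrecy with causal disclosure," *Allerton*, 2012, arXiv:1210.1549.

[8] E. C. Song, P. Cuff and H. V. Poor, "Joint source-channel secrecy using hybrid coding," *ISIT*, 2015, arXiv:1504.05538.

[9] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, 2013, arXiv:1108.1210.

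[10] S. Kamath and V. Anantharam, "On non-interactive simulation of joint distributions," *IEEE Trans. Inf. Theory*, 2016.

[11] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2.

[12] C. Méasson, A. Montanari and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., 2011.

[14] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[15] Z. Goldfeld, P. Cuff and H. H. Permuter, "Semantic-security capacity for wiretap channels of type II," *IEEE Trans. Inf. Theory*, 2016.

[16] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," *IEEE Trans. Inf. Theory*, 2012.

[17] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

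[18] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Math.*, 1935.

[19] S. Kamath, "Reverse hypercontractivity using information measures," *Allerton*, 2015.
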